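# THE POWER OF CHOICES IN ACTIVE PREFERENCE QUERYING: A COMPLETE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference-based reinforcement learning commonly pairs segments at random and labels the most promising of $m$ candidate pairs. We determine what this choice is worth for every class of preference models of finite VC dimension. With $n_{\rm off}$ offline labels, $n$ online labels and bounded label noise, the minimax prediction error is $1/(n_{\rm off}+\Gamma n)$ up to logarithmic factors, and the gain $\Gamma$ is always one of

$$1,\qquad \min\{m,n\},\qquad \min\{m,\sqrt{mn}\},\qquad \min\{m,n\sqrt{mn}\},\qquad m.$$

All five laws occur, a combinatorial criterion decides among them, and one query rule attains them all. The fourth is impossible for preferences induced by rewards. The classification extends to annotators with arbitrary errors. When the two segments may come from different distributions, as with an on-policy anchor and a replay partner, there are exactly three laws. The difference matters: for linear rewards of bounded dynamic range, symmetric pairing guarantees a gain of $\min\{m,n\}$, while anchored pairing may allow none.

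## 1 INTRODUCTION

Preference-based reinforcement learning (PbRL) fits a model to comparisons of trajectory segments (Christiano et al., 2017; Lee et al., 2021). Because labels are expensive, implementations draw more pairs than they can label and use a score to choose among them. APOLLO (Anonymous, 2027), the starting point of this work, adds this step to an offline initialization. It pairs on-policy anchors with random replay partners and labels four of every 32 candidates.

In APOLLO's error bound, the score acts through a coverage constant, and its authors leave open whether the score reduces that constant. The constant is at least one. Random querying already attains one when offline pairs, candidates and evaluation pairs share a distribution, so in this basic case coverage cannot explain any gain. The analysis also excludes the noiseless labels used in the experiments.

We therefore ask: ***How many random labels is one chosen label worth, when the choice is among $m$ randomly formed pairs?***

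General active learning theory does not settle this. Its lower bounds place all probability on a few specially selected examples (Hanneke & Yang, 2015). Random pairing forbids such distributions: whenever two pairs can be offered, so can the pairs obtained by exchanging their partners. These additional comparisons can reveal what the selected ones conceal. Their effect turns out to take only a few forms. We contribute the following.

(i) **Query rule.** We combine disagreement sampling with comparisons between segments that are each disputed against the buffer (Section 4).

(ii) **Classification.** Theorem 1 gives matching upper and lower bounds for every VC class, jointly in the offline size, online budget, pool size and annotator error. It yields five laws under symmetric pairing and three under anchored pairing.

(iii) **Disagreement under random pairing.** Under exactly the condition that permits any minimax gain, hypotheses within error $r$ of the target disagree on only $O(\sqrt r)$ of all pairs, for every buffer (Lemma 1).

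(iv) **Reward classes.** Transitivity removes one law, and the other four arise from simple rewards. Small eluder dimension and bounded dynamic range guarantee a gain under symmetric pairing (Section 6).

## 2 RELATED WORK

**Minimax active learning.** Hanneke & Yang (2015) show that the worst-case noiseless label complexity of a VC class is at most logarithmic in $1/\epsilon$ if its star number is finite, and of order $1/\epsilon$ otherwise. They also relate that number to the disagreement coefficient (Hanneke, 2007). Our parameters adapt their stars to product distributions. The disagreement step of our rule follows Cohn et al. (1994) and Balcan et al. (2006).

**Learning with comparisons.** The closest work is Kane et al. (2017). They prove a dichotomy between $\log(1/\epsilon)$ and $1/\epsilon$ for classification with label and comparison queries, governed by the inference dimension. Our parameter $p_3$ is essentially that dimension, with labels replaced by comparisons to a pivot. Lemma 3 builds on their idea of repeatedly comparing unresolved items. They predict labels of items from freely chosen comparisons, whereas we predict comparisons and can query only the candidates offered. Jamieson & Nowak (2011) show that exact ranking can need linearly many comparisons in fixed dimension, the type of obstruction behind our second law. Ailon et al. (2014) give agnostic bounds for ranking and clustering a fixed finite set.

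**Limited pools and learning on pairs.** Dasgupta (2005) relates labeled and unlabeled sample sizes through a distribution-dependent splitting index. Sabato & Hess (2016) compare pools with streams, and Sugiyama & Uchida (2026) give information-theoretic lower bounds for a given pool size. Passive learning on product spaces is governed by dimensions obtained by fixing one coordinate (Livni & Mansour, 2019; Coregliano & Malliaris, 2024), as are our pivoted parameters.

**Active reward learning.** Zhou et al. (2025) and Zhao & Jun (2026) give instance-dependent guarantees for logistic and linear preference models on a fixed pool. Our results concern arbitrary VC classes and identify every possible minimax dependence on the budget and the pool size.

## 3 BACKGROUND

**Preference classes.** Let $\mathcal X$ be a set of segments. Let $\mathcal H$ be a class of at least two functions $h:\mathcal X^2\to\{0,1\}$, where $h(x,y)=1$ means that $x$ is preferred to $y$. We assume that all hypotheses agree on pairs $(x,x)$, and that two hypotheses disagree on $(x,y)$ exactly when they disagree on $(y,x)$. This covers reward-induced rankings with fixed tie-breaking, intransitive tournaments, and symmetric relations such as similarity.

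**Random pairing.** Pairs are drawn from $\rho=\pi\times\mu$, where the anchor law $\pi$ and the buffer law $\mu$ are finitely supported and known. Pairing is *symmetric* if $\pi=\mu$. Under *anchored* pairing the two laws are unrestricted.

**Problem setting.** The learner receives $n_{\rm off}\ge0$ independent labeled pairs from $\rho$. In each of $n$ rounds it sees $m$ fresh independent pairs from $\rho$ and obtains the label of one. It then outputs any predictor $\hat h$, whose error is $\rho(\hat h\ne h^\star)$ for the target $h^\star\in\mathcal H$. We write

$$T=n_{\rm off}+nm,\qquad L=\lceil\log_2(2T)\rceil,$$

and read $1/0$ as $\infty$.

**Assumption 1 (Label model).** *Labels are conditionally independent given the pairs, with a fixed conditional law. For known $\beta\in[0,1/2)$ and $\nu\in[0,1]$,*

$$\mathbb E_{z\sim\rho}\big[\Pr(Y\ne h^\star(z)\mid z)-\beta\big]_+\le\nu.$$

The case $\nu=0$ includes noiseless labels and random flips, the two models in APOLLO's experiments. The case $\beta=0$ includes every annotator with overall error at most $\nu$, whether or not it follows the Bradley–Terry model.

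**Assumption 2 (Finite complexity).** *$\mathcal H$ has VC dimension $d<\infty$.*

The minimax error $\mathcal R$ is the infimum over learners of the worst expected error. The worst case ranges over targets, annotators satisfying Assumption 1, and laws $\rho$ of the stated pairing type.

## 4 THE QUERY RULE

The rule maintains a set $V$ of plausible hypotheses, which plays the part of an ensemble. For a sufficiently large $C_1$ depending only on $\beta$, put

$$\eta=\frac{C_1dL^3}{n},\qquad \zeta=\frac{\eta}{m}+C_1\nu.$$

**Offline initialization.** Let $h_{\rm off}$ minimize the number of mistakes on the offline data, and set

$$V_0=\{h\in\mathcal H:\rho(h\ne h_{\rm off})\le C_1(\nu+dL/n_{\rm off})\}.$$

**Probes.** A probe with weight $w:\mathcal X^2\to[0,1]$ lasts $n'=\lfloor n/(L(L+2))\rfloor$ rounds. Each candidate $z$ is marked independently with probability $w(z)$, and the first marked candidate is labeled. Rounds without a marked candidate are ignored. Let $h_w\in\mathcal H$ minimize the number of mistakes on these labels. The probe rejects every $h$ with

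$$\mathbb E_\rho[w\,\mathbf 1\{h\ne h_w\}]>\tfrac12(\eta\,\mathbb E_\rho w+\zeta).$$

**Disagreement.** Let $\mathrm{DIS}(V)$ be the set of pairs on which $V$ is not unanimous. In epoch $e=0,\dots,L-1$, write $G=\mathrm{DIS}(V_e)$ and $g=\rho(G)$, and stop if $g=0$. The first probe of the epoch has weight $\mathbf 1_G$.

**Disputed segments.** Define

$$\deg(x)=\mu\{y:(x,y)\in G\},\qquad u_a(x)=\min\{1,\ a\deg(x)/g\}.$$

The other $L+1$ probes have weights $u_a(x)u_a(y)$, for $a=1,\frac12,\dots,2^{-L}$. They compare disputed segments with each other, even when such pairs contribute almost nothing to the error.

**Updates.** The set $V_{e+1}$ consists of the members of $V_e$ that no probe rejects. The output is any member of the last set, or an arbitrary predictor if that set is empty.

## 5 THEORETICAL ANALYSIS

The analysis asks when an epoch can fail to halve the disagreement region. Each failure produces a combinatorial structure, and each structure gives a lower bound for all learners. Proofs are in Appendix A.

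**Setup.** A *star* of size $k$ consists of a center $h_0\in\mathcal H$, pairs $(x_i,y_i)$, and witnesses $h_i\in\mathcal H$ with $h_i(x_i,y_i)\ne h_0(x_i,y_i)$, for $i=1,\dots,k$. It has

- *level 1* if each $h_i$ agrees with $h_0$ on $(x_j,y_l)$ for all $j,l\ne i$;
- *level 2* if they also agree on $(y_j,y_l)$ for all $j,l\ne i$;
- *level 3* if, in addition, they agree on $(x_j,x_l)$ for all $j,l\ne i$.

The case $j=l$ is included. A star is *pivoted* if all $y_i$ are equal. Let $s_q$ and $p_q$ be the suprema of the sizes of level-$q$ stars and of pivoted level-$q$ stars. Then

$$p_3\le s_3\le s_2\le s_1,\qquad p_3\le p_1=p_2\le s_2.$$

The classical star number protects only the pairs $(x_j,y_j)$, so it is at least $s_1$. We write $E_h=\{z:h(z)\ne h^\star(z)\}$.

**Proposition 1 (Accuracy of probes).** *Suppose $n'\ge1$. With probability at least $1-1/T$, the target lies in every $V_e$, and every $h$ accepted by a probe with weight $w$ satisfies*

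$$\mathbb E_\rho[w\mathbf 1_{E_h}]\le\eta\,\mathbb E_\rho w+\zeta.$$

In the next two lemmas, $h^\star\in V\subseteq\mathcal H$, and $\rho(E_h)\le r$ for all $h\in V$, where $r>0$.

**Lemma 1 (Square-root disagreement).** *If $p_1<k$, or if pairing is symmetric and $p_3<k$, then $\rho(\mathrm{DIS}(V))\le136k^4\sqrt r$.*

**Lemma 2 (Nearly linear disagreement).** *Suppose $s_1<k$, or pairing is symmetric and $s_2<k$. If $g=\rho(\mathrm{DIS}(V))>0$, then $g\le8k^3r\lceil\log_2(2/g)\rceil$.*

**Lemma 3 (Only rare segments stay disputed).** *Suppose pairing is symmetric, $s_3<k$ and $\eta\le1/(50k^3)$. On the event of Proposition 1, consider an epoch $e$ with $\eta g\ge\zeta$ and a probed scale with $a^2\ge256k^3\zeta$. Then $A=\{x:\deg(x)>g/a\}$ has $\mu(A)\le a$, and the pairs in $\mathrm{DIS}(V_{e+1})$ with no endpoint in $A$ have mass less than $g/4$.*

Put $\xi=\nu+1/T$. For each pairing type, every class belongs to exactly one row of Table 1.

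**Table 1:** The possible laws. The gain $\Gamma$ refers to $\nu=0$.

| Pairing | Row | Condition | $\Psi$ | Gain $\Gamma$ |
|---|---|---|---|---|
| Symmetric | A | $p_3=\infty$ | $1/n$ | $1$ |
| | B | $p_3<\infty,\ s_3=\infty$ | $1/n^2$ | $\min\{m,n\}$ |
| | C | $s_3<\infty,\ p_1=\infty$ | $\sqrt\xi/n$ | $\min\{m,\sqrt{mn}\}$ |
| | D | $s_3,p_1<\infty,\ s_2=\infty$ | $\sqrt\xi/n^2$ | $\min\{m,n\sqrt{mn}\}$ |
| | E | $s_2<\infty$ | $0$ | $m$ |
| Anchored | A′ | $p_1=\infty$ | $1/n$ | $1$ |
| | B′ | $p_1<\infty,\ s_1=\infty$ | $1/n^2$ | $\min\{m,n\}$ |
| | E′ | $s_1<\infty$ | $0$ | $m$ |

**Theorem 1 (Classification).** *Under Assumptions 1–2, there are constants $c,C>0$ such that, whenever $n\ge CL^4$,*

$$c\Big(\nu+\frac1T+\min\Big\{\frac1{n_{\rm off}},\Psi\Big\}\Big)\ \le\ \mathcal R\ \le\ C\nu+CL^8\Big(\frac1T+\min\Big\{\frac1{n_{\rm off}},\Psi\Big\}\Big).$$

*The constant $c$ is universal, and the lower bound holds even if all candidates are shown in advance and any $n$ may be labeled. The rule of Section 4 attains the upper bound without knowing the row. That bound uses only the finiteness conditions of the row, and for fixed $\beta$ the constant $C$ is polynomial in $d$ and the parameters required to be finite.*

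**Where the laws come from.** A hard instance hides one error among about $n$ possible locations. If the locations share a pivot, the error has mass $1/n$. Otherwise both endpoints are rare, and it has mass $1/n^2$.

Comparisons among the $x_i$ may expose the location. In that case the instance must reduce their total mass to about $\sqrt\xi$, so that these comparisons are either never offered or can be mislabeled within the noise budget. These two binary alternatives give rows A–D. The upper bound shows that there is no other obstruction.

**Comparison with random querying.** Let $\nu=0$. Random querying is the case $m=1$ and has error $\tilde\Theta(1/(n_{\rm off}+n))$. Separating the cases $n_{\rm off}<nm$ and $n_{\rm off}\ge nm$ in Theorem 1 gives

$$\mathcal R=\tilde\Theta\Big(\frac1{n_{\rm off}+\Gamma n}\Big).$$

For $m\le n$, all laws except the first coincide. In that range, up to logarithms, either selection is useless in the worst case or one chosen label is as good as labeling the entire pool.

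**Corollary 1 (Online query complexity).** *Let pairing be symmetric and $n_{\rm off}=0$.*

*(i) If $\nu=0$ and any two buffer segments may be compared, error $\epsilon$ takes $\tilde\Theta(1/\epsilon)$ labels in row A, $\tilde\Theta(\epsilon^{-1/2})$ in row B, and polylogarithmically many otherwise.*

*(ii) If $\nu>0$ and the pool size is unrestricted, error $C'\nu$, for a sufficiently large class-dependent $C'$, takes $\tilde\Theta(\nu^{-b})$ labels. Here $b=1,\frac12,\frac12,\frac14,0$ in rows A–E.*

**Scope.** Labeling $K$ of $N_c$ candidates per round corresponds to $m=\lfloor N_c/K\rfloor$, up to constants. The lower bound already permits this protocol. For the upper bound, split each pool into $K$ groups. The weight is fixed during a probe, so batching is harmless when there are at least $L(L+2)$ rounds.

## 6 INSTANTIATION FOR REWARD CLASSES

**Transitive preferences.** Rewards induce total orders, which excludes one law.

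**Proposition 2.** *If $\mathcal H$ consists of strict total orders, then $s_2\le2(8p_1+1)s_3$. Hence row D cannot occur.*

**All laws occur.** In the linear examples below, we allow all parameters that produce no ties. In the polynomial example, ties are broken by the order of the real line.

**Proposition 3.** *The rows contain the following classes.*

- *A and A′: linear rewards on $\mathbb Z^3$.*
- *B and B′: strictly concave polynomial rewards of degree at most five on $[-1,1]$.*
- *C: linear rewards on $\mathbb Z^2$, with one additional outcome of arbitrary unknown reward.*
- *D: a class of tournaments of VC dimension at most two.*
- *E and E′: linear rewards on $\mathbb Z^2$.*

**Bounded dynamic range.** The example in row A needs exponentially separated rewards. Without such separation, a standard complexity measure controls $p_3$. Write $\Delta_f(x,y)=f(x)-f(y)$.

**Proposition 4.** *Let $\mathcal H$ be induced by rewards $f\in\mathcal F$ with $1\le|\Delta_f(x,y)|\le N$ for all $x\ne y$. Let $D$ be the eluder dimension at scale $1/2$ of $\{\Delta_f:f\in\mathcal F\}\cup\{0\}$. Then $p_3\le16D(2+\log_2N)$.*

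By the upper bound of row B, symmetric pairing then guarantees the gain $\min\{m,n\}$, up to a factor polynomial in $d$, $D$, $\log N$ and $L$. For linear rewards in fixed dimension with polynomially bounded features and parameters, $D=O(\log n)$ (Russo & Van Roy, 2013).

Appendix A.8 gives two linear classes of this kind. In one, the gain $\min\{m,n\}$ cannot be improved. In the other, anchored pairing allows no gain. This suggests drawing both segments from $\lambda=(\pi+\mu)/2$. Error under $\pi\times\mu$ is at most four times error under $\lambda\times\lambda$, so with $\nu=0$ this change recovers the symmetric guarantee for the online labels.

## 7 CONCLUSION

For every VC class, the minimax value of choosing among randomly formed pairs follows one of five laws. Four remain for reward-induced preferences, and three under anchored pairing. The law is determined by which stars the class contains, and one rule attains it in every case.

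## 8 LIMITATIONS

The pair distribution is fixed, so the results do not cover exploration or policy improvement. The rule needs bounds on the noise and is not computationally efficient in general. We have not optimized the logarithms or the dependence on finite class parameters. For Bradley–Terry annotators, the upper bound has an additive error $O(\nu)$, and we do not determine the rates below that level.

## APPENDIX

## A MISSING PROOFS

Each error set $E_h$ is symmetric and avoids the diagonal. If $h^\star\in V$, then $\mathrm{DIS}(V)=\bigcup_{h\in V}E_h$. Whenever we construct a star by sampling, its center is $h^\star$ and the witness $h_i$ depends only on the $i$th sample. Thus $h_i$ is independent of the other samples.

### A.1 Proof of Proposition 1

We use the relative VC inequality (Boucheron et al., 2005, Section 5.1). For $N$ independent samples and a class of events of VC dimension at most $d$, with probability $1-\delta$ every event $S$ in the class satisfies

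$$|P_N(S)-P(S)|\le C\big(\sqrt{P(S)\tau}+\tau\big),\qquad \tau=\frac{d\log(2N)+\log(2/\delta)}N.$$

Take $\delta=1/(3T(L+1)^2)$. For $N\le T$, we have $\tau\le\gamma/N$, where $\gamma=C_0dL$ and $C_0$ is a large universal constant.

Condition on the history before a probe, and let $q=\mathbb E_\rho w$. The claim is trivial if $q=0$. Otherwise, given their number $N$, the labeled pairs are independent with law $Q=w\rho/q$.

Let $t=Q(E_{h_w})$. Split $E_{h_w}$ into the events $S_+$ and $S_-$ on which the label agrees and disagrees with $h^\star$. Assumption 1 and $w\le1$ give $P(S_-)\le\beta t+\nu/q$. Empirical optimality gives $P_N(S_+)\le P_N(S_-)$. Applying the inequality to both classes of events yields

$$(1-2\beta)t-2\nu/q\le2C\big(\sqrt{t\gamma/N}+\gamma/N\big).$$

Hence $t=O_\beta(\nu/q+\gamma/N)$.

The count $N$ is binomial with mean $\bar N=n'(1-(1-q)^m)\ge n'\min\{1,mq\}/2$. If $\bar N\le\gamma$, then $t\le\gamma/\bar N$ trivially. Otherwise $N\ge\bar N/2$ except with probability $e^{-\gamma/8}\le\delta$. In both cases,

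$$qt=O_\beta\Big(\nu+\frac{\gamma}{n'}\Big(q+\frac1m\Big)\Big),$$

which is at most $(\eta q+\zeta)/2$ for large $C_1$. So the probe accepts $h^\star$, and the triangle inequality gives the claim for every accepted $h$.

The same bound on $t$, with $Q=\rho$ and $N=n_{\rm off}$, shows that $h^\star\in V_0$. A union bound over the initialization and the $L(L+2)$ probes completes the proof. ∎

### A.2 Proof of Lemma 1

Let $G=\mathrm{DIS}(V)$. Define the row and column masses

$$\mathrm{row}_h(x)=\mu\{y:(x,y)\in E_h\},\qquad \mathrm{col}_h(y)=\pi\{x:(x,y)\in E_h\}.$$

*Step 1 (short columns).* Let $N_t(y)$ be the set of $x$ for which some $h\in V$ has $(x,y)\in E_h$ and $\mathrm{col}_h(y)\le t$. We claim that

$$\pi(N_t(y))\le2k^2(t+\sqrt r).\tag{1}$$

Suppose its mass $\alpha$ is larger. Draw $x_1,\dots,x_k$ independently from $\pi$ conditioned on $N_t(y)$, with witnesses as in the definition. The probability that $(x_j,y)\in E_{h_i}$ for some $j\ne i$ is at most $k^2t/\alpha<1/2$. So a pivoted level-1 star of size $k$ exists.

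Under symmetric pairing, the probability that $(x_j,x_l)\in E_{h_i}$ for some distinct $i,j,l$ is at most $k^3r/\alpha^2<1/4$. The star can then be taken to have level 3. Either hypothesis of the lemma is contradicted, which proves (1). The same bound holds with the coordinates exchanged.

*Step 2 (long rows).* Put $b=16k^2\sqrt r$. Let $A$ be the set of $x$ with $\mathrm{row}_h(x)>b$ for some $h\in V$. Define $B$ in the same way from columns.

Fix $x\in A$ and a corresponding $h$. By Markov's inequality, the points $y$ with $\mathrm{col}_h(y)>\sqrt r$ have mass at most $\sqrt r\le b/2$. Thus $x\in N_{\sqrt r}(y)$ for a set of $y$ of mass at least $b/2$. Integrating (1) over $y$ gives $\pi(A)b/2\le4k^2\sqrt r$, so $\pi(A)\le1/2$. Likewise $\mu(B)\le1/2$.

If $(x,y)\in G$ and $y\notin B$, then $x\in N_b(y)$. Applying (1) in both coordinates gives

$$\rho\big(G\setminus(A\times B)\big)\le4k^2(b+\sqrt r)\le68k^4\sqrt r.\tag{2}$$

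*Step 3 (iteration).* Conditioning on $A\times B$ preserves the product form. It also preserves symmetric pairing, since in that case $A=B$.

Repeating the argument gives nested rectangles $R_0=\mathcal X^2\supseteq R_1\supseteq\cdots$ of masses $q_j\le4^{-j}$, stopping if a mass is zero. Conditioned on $R_j$, the error radius is at most $r/q_j$. By (2),

$$\rho\big(G\cap(R_j\setminus R_{j+1})\big)\le68k^4q_j\sqrt{r/q_j}\le68k^4\,2^{-j}\sqrt r.$$

Summing over $j$ proves the lemma. ∎

### A.3 Proof of Lemma 2

Let $G=\mathrm{DIS}(V)$, $\ell=\lceil\log_2(2/g)\rceil$ and $c(y)=\pi\{x:(x,y)\in G\}$. Columns with $c(y)\le2^{-\ell}$ contain at most $g/2$ of the mass of $G$. Hence, for some $0\le j<\ell$, the set $B=\{y:2^{-j-1}<c(y)\le2^{-j}\}$ satisfies

$$g_1:=\rho\big(G\cap(\mathcal X\times B)\big)\ge\frac g{2\ell},\qquad \mu(B)\le2^{j+1}g_1.$$

Draw $k$ independent pairs from $\rho$ conditioned on $G\cap(\mathcal X\times B)$. This law has density at most $1/g_1$. Its marginals have densities at most $\mu(B)/g_1\le2^{j+1}$ and $2^{-j}/g_1$, with respect to $\pi$ and $\mu$. The product of these two bounds is $2/g_1$. Each level-1 requirement therefore fails with probability at most $2r/g_1$.

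Under symmetric pairing, exchange the coordinates if necessary so that the second marginal has the smaller density bound. The square of that bound is at most $2/g_1$. So each additional level-2 requirement also fails with probability at most $2r/g_1$.

There are at most $2k^3$ requirements. Since the corresponding star does not exist, $4k^3r/g_1\ge1$. Thus $g\le2\ell g_1\le8k^3r\ell$. ∎

### A.4 Proof of Lemma 3

Since $\mathbb E_\mu\deg=g$, we have $\mu(A)\le a$ and $\mathbb E_\mu u_a\le a$. Every $h\in V_{e+1}$ has $E_h\subseteq G$, so Proposition 1 gives

$$\rho(E_h)\le2\eta g,\qquad \mathbb E_\rho[u_a(x)u_a(y)\mathbf 1_{E_h}]\le\eta a^2+\zeta.\tag{3}$$

Let $G^-$ be the part of $\mathrm{DIS}(V_{e+1})$ with no endpoint in $A$, and suppose that $\rho(G^-)\ge g/4$. Draw $k$ independent pairs from $\rho$ conditioned on $G^-$, with witnesses in $V_{e+1}$. Because $G^-\subseteq G$ is symmetric, each endpoint has density at most

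$$4\deg(x)\mathbf 1\{x\notin A\}/g\le4u_a(x)/a.$$

By (3), a witness errs on another given sampled pair with probability at most $8\eta$. It errs on a pair formed from given endpoints of two different other samples with probability at most

$$\frac{16}{a^2}(\eta a^2+\zeta)\le16\eta+\frac1{16k^3}.$$

There are at most $k^2$ events of the first kind and, by symmetry, $2k^3$ of the second. Their total probability is at most $40\eta k^3+1/8<1$. A level-3 star of size $k$ therefore exists, contradicting $s_3<k$. ∎

### A.5 Proof of Theorem 1: upper bound

Work on the event of Proposition 1, whose complement adds at most $1/T$ to the expected error. Let $k$ be the least positive integer exceeding the parameters that the row requires to be finite. For a suitable $C$, the condition $n\ge CL^4$ gives $n'\ge1$ and

$$\eta\le\frac1{50k^3(L+1)}.\tag{4}$$

Write $g_e=\rho(\mathrm{DIS}(V_e))$. If the rule stops early, its error is zero. If every epoch halves $g_e$, its error is at most $2^{-L}\le1/T$.

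Otherwise fix an epoch with $g_{e+1}>g/2$, where $g=g_e$. Every member of $V_{e+1}$, including the output, has error at most $\eta g+\zeta$. If $\eta g<\zeta$, this is at most $2\zeta$. So assume $\eta g\ge\zeta$. Then $g\ge1/m$, and $V_{e+1}$ has error radius $r=2\eta g$.

*Rows A and A′.* Since $g\le1$, we have $r\le2\eta$.

*Rows B and B′.* Lemma 1 gives $g/2\le136k^4\sqrt{2\eta g}$. Hence $g=O(k^8\eta)$ and $r=O(k^8\eta^2)$.

*Rows E and E′.* Since $g_{e+1}>1/(2m)$, Lemma 2 gives $g/2\le16k^3(L+1)\eta g$. This contradicts (4), so the case does not arise.

*Rows C and D.* If $256k^3\zeta>1$, the error is trivially at most $256k^3\zeta$. Otherwise, since $\zeta\ge1/T$, some probed scale satisfies

$$16\sqrt{k^3\zeta}\le a\le32\sqrt{k^3\zeta}.$$

By Lemma 3 and symmetry,

$$\rho\big(\mathrm{DIS}(V_{e+1})\cap(A\times\mathcal X)\big)>g/8,\qquad \mu(A)\le a.\tag{5}$$

Thus $g\le8a$ and $r=O(k^{3/2}\eta\sqrt\zeta)$, as needed for row C.

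In row D we also have $p_1<k$. Apply Lemma 1 to $\mu(\cdot\mid A)\times\mu$, under which the radius is at most $r/\mu(A)$. With (5), this gives

$$g/8\le136k^4\sqrt{r\mu(A)}\le136k^4\sqrt{2\eta ga}.$$

Hence $g=O(k^8\eta a)$ and $r=O(k^{10}\eta^2\sqrt\zeta)$.

*Combining with the offline data.* The output and the target both lie in $V_0$, so the error is also at most $2C_1(\nu+dL/n_{\rm off})$. If $n_{\rm off}\ge nm$, this alone proves the bound. Otherwise $nm\ge T/2$, so

$$\zeta\le C_1(\nu+2dL^3/T)\le2C_1dL^3\xi.$$

The cases above then give error at most $C\nu+CL^8(1/T+\Psi)$. Taking the smaller of the two bounds completes the proof. ∎

### A.6 Proof of Theorem 1: lower bound

Call $xy$, $yy$ and $xx$ the *types* of pairs in a star. Level $q$ protects the first $q$ types. A level-$q$ star is *isolated* if each $h_i$ also agrees with $h_0$ on every pair of protected type joining index $i$ to a different index.

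**Lemma 4.** *A level-$q$ star of size $k$ contains an isolated one of size at least $k/(8p_q+1)$.*

*Proof.* Fix an index $l$, an endpoint $v\in\{x_l,y_l\}$, and a side, so that $v_i=x_i$ for all $i$ or $v_i=y_i$ for all $i$. Suppose the pairs $(v_i,v)$ have protected type. The indices $i\ne l$ for which $h_i$ differs from $h_0$ on $(v_i,v)$ form a pivoted level-$q$ star. There are at most $p_q$ of them.

Join each such $i$ to $l$. Over all choices this gives a graph with at most $4p_qk$ edges. By Turán's theorem it has an independent set of size at least $k/(8p_q+1)$, which is an isolated star. ∎

*Step 1 (the term $\xi$).* Take two hypotheses that differ on $(x,y)$. Choose $\mu$ on $\{x,y\}$ so that the two off-diagonal pairs have total mass

$$b=\min\{\tfrac12,\max\{\nu,\tfrac1{2T}\}\}$$

under $\mu\times\mu$. If $b\le\nu$, the annotator may use the first hypothesis under both targets. Otherwise, with probability at least $1/2$, no off-diagonal pair appears. In either case the expected error for a uniformly chosen target is at least $b/4=\Omega(\xi)$. This instance is allowed under both pairing types.

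*Step 2 (the hard instances).* Let $k=16n$. For rows A and C, take a pivoted star of size $k$ and level 3 or 2, respectively. For rows B and D, Lemma 4 supplies an isolated star of size $k$ and level 3 or 2, respectively.

Treat the endpoints as separate *slots*, with a single slot for a pivot. Segments are sampled by sampling slots, and we reveal the slots to the learner, which can only help it. Give each $x_i$ mass $a/k$, and divide mass $1-a$ equally among the $y$-slots. The slot pair $(x_i,y_i)$ has mass

$$\epsilon=\frac{a(1-a)}k\ \ \text{(rows A, C)},\qquad \epsilon=\frac{a(1-a)}{k^2}\ \ \text{(rows B, D)}.$$

Choose the largest $a\le1/2$ such that $32\epsilon n_{\rm off}\le1$ and, in rows C and D, $a^2\le\max\{\nu,1/(8T)\}$. Then $\epsilon=\Omega(\min\{1/n_{\rm off},\Psi\})$.

The target is $h_I$, with $I$ uniform on $\{1,\dots,k\}$. Labels are noiseless, with one exception. In rows C and D, if $a^2\le\nu$, the annotator answers all $xx$ pairs according to $h_0$. This satisfies Assumption 1. If instead $a^2>\nu$ in these rows, call the $xx$ pairs *exceptional*. An exceptional pair appears among the $T$ pairs with probability at most $Ta^2\le1/8$.

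For rows A′ and B′, take a level-1 star of size $k+1$ that is pivoted or isolated, respectively. Let $\pi$ give mass $a/k$ to each of $x_1,\dots,x_k$ and mass $1-a$ to $x_{k+1}$. Let $\mu$ be uniform on $y_1,\dots,y_k$. Now $\epsilon=a/k$ or $\epsilon=a/k^2$. Choose $a$ and $I$ as before, and use noiseless labels.

*Step 3 (indistinguishability).* Let $S_i$ be the set of nonexceptional slot pairs whose label under target $h_i$ differs from their value under $h_0$. In row A, every pair in $S_i$ contains the slot $x_i$. In the other rows, the only members of positive mass are $(x_i,y_i)$ and possibly its reverse. So $S_i$ has mass at most $4\epsilon$, and each available slot pair lies in at most two of the sets $S_i$.

Run the learner with the same pairs and randomness, but with all labels given by $h_0$. This reference run is independent of $I$. The real run coincides with it unless one of the following occurs:

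- an offline pair lies in $S_I$, with probability at most $4\epsilon n_{\rm off}\le1/8$;
- a query of the reference run lies in $S_I$, with probability at most $2n/k=1/8$;
- an exceptional pair appears, with probability at most $1/8$.

Among the pairs $(x_1,y_1),\dots,(x_k,y_k)$, the target differs from $h_0$ exactly on the $I$th. The reference output can therefore be correct on all these pairs for at most one value of $I$. With probability at least $1-3/8-1/k\ge1/2$, the real output has error at least $\epsilon$.

Together with Step 1, this proves the lower bound. The argument places no restriction on when candidates are shown or which of them are queried. ∎

### A.7 Proof of Corollary 1

For (i), simulate pools of size $m=\lceil\epsilon^{-2}\rceil$ from the known buffer. Then $\sqrt\xi\le\epsilon$, and $L=O(\log(2/\epsilon))$ for the budgets in question, so Theorem 1 gives the upper bounds. The instances for rows A and B have no exceptional pairs. Step 3 of Appendix A.6 therefore applies to arbitrary queries within the buffer.

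For (ii), take $m=\lceil1/\nu\rceil$ in the upper bound. The lower bound holds for every $m$ and forces $\Psi=O(\nu)$. Since $\xi\ge\nu$, this gives the stated exponents. ∎

### A.8 Proofs for Section 6

**Proposition 2.** Take a level-2 star of size $k$ and apply Lemma 4. Keep at least half of the resulting pairs so that all have the same orientation under $h_0$, say $x_i\prec y_i$.

The witness $h_i$ reverses this pair and preserves both endpoints' relations to every $y_l$ with $l\ne i$. By transitivity, no such $y_l$ lies in the closed $h_0$-interval $[x_i,y_i]$. The intervals are therefore disjoint, and we may index them so that $x_1\prec y_1\prec x_2\prec y_2\prec\cdots$.

For $j<l$, both different from $i$, the witness $h_i$ preserves $x_j\prec y_j\prec x_l$. It therefore preserves $x_j\prec x_l$, and the star has level 3. Thus $s_3\ge k/(2(8p_1+1))$. ∎

**Proposition 3.** The reward classes have finite VC dimension, since their comparisons are signs of linear functions of finitely many parameters.

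*Row A.* This construction is due to Kane et al. (2017). Take the pivot $0$ and points $x_j=B^j(1,j,j^2)$, where $B=3k^2$. The center assigns reward $B^j$ to $x_j$, and witness $i$ assigns $B^j(2(j-i)^2-1)$. The latter values are positive and increasing over $j\ne i$, and negative at $j=i$. Small perturbations remove ties elsewhere. Hence $p_3=p_1=\infty$.

*Row B.* On either side of a pivot, the points preferred to it form an interval adjacent to the pivot. A nested family of sets admits stars of size at most two, so $p_1\le4$.

For $0<a_1<\dots<a_k<1$, take the pairs $(-a_i,a_i)$ and the rewards

$$f_0(x)=-x^2+tx,\qquad f_i(x)=-x^2+tx\big((x^2-a_i^2)^2-b\big),$$

where $0<b<\min_{i\ne j}(a_i^2-a_j^2)^2$. For small $t>0$ these rewards are strictly concave, and among the $2k$ points $f_i$ reverses only pair $i$. Hence $s_3=s_1=\infty$.

*Row E.* Orient the difference vectors of a star so that the center is positive on each. They lie in an open half-plane. Among any three, one is a nonnegative combination of the other two and cannot be reversed alone. Thus $s_1\le2$.

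*Row C.* Use the additional outcome as a pivot. Comparisons with it realize affine half-planes, which can cut off any single point of a finite set in convex position. So $p_1=\infty$.

In a level-3 star, at most two pairs avoid the additional outcome, by the argument for row E. The others form a pivoted level-3 star. Kane et al. (2017) show that, among any seven points in the plane, the half-plane label of one is determined by the labels and comparisons of the other six. Hence $s_3\le8$.

*Row D.* Fix a tournament on distinct points $u_i,v_i$, $i\ge1$. For each integer $t\ge0$, let $h_t$ reverse every pair $\{u_j,u_l\}$ with $\max\{j,l\}<t$. If $t\ge1$, let it also reverse $\{u_t,v_t\}$. A shattered set contains at most one pair of each kind, so $d\le2$. The pairs $(u_i,v_i)$ with center $h_0$ show that $s_2=\infty$.

Pairs of the first kind are thresholds in $t$, so a star contains at most two. Each point lies in only one pair of the second kind. Hence $p_1\le3$.

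Now take a level-3 star with center $h_t$. For $i\ne t$, the witness for $\{u_i,v_i\}$ must be $h_i$. Suppose three such indices satisfy $i<j<l$. If all exceed $t$, then $h_l$ differs from the center on $\{u_i,u_j\}$. If all are below $t$, then $h_i$ differs from the center on $\{u_j,u_l\}$. Both are forbidden, so the star has at most five pairs of the second kind, and $s_3\le7$. ∎

**Proposition 4.** By the definition of eluder dimension, $D$ bounds the length of any sequence of pairs $z_i$ with rewards $f_i\in\mathcal F$ such that, for some common $t\ge1/2$,

$$\sum_{j<i}\Delta_{f_i}(z_j)^2\le t^2,\qquad |\Delta_{f_i}(z_i)|>t.\tag{6}$$

Take a pivoted level-3 star of size $k$, with witness rewards $f_i$. At least half its points lie on one side of the pivot, say above it. Write their order under the center as $x_0\prec x_1\prec\cdots$, where $x_0$ is the pivot.

Following Kane et al. (2017), consider consecutive pairs $z_i=(x_i,x_{i-1})$. The reward $f_i$ preserves the order of $x_0,\dots,x_{i-1}$ and places $x_i$ below $x_0$. Therefore

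$$|\Delta_{f_i}(z_i)|>f_i(x_{i-1})-f_i(x_0)=\sum_{j<i}|\Delta_{f_i}(z_j)|.$$

The left side lies in $[1,N]$. So, for some dyadic $t\ge1/2$, it lies in $(t,2t]$ for at least $k/(2(2+\log_2N))$ indices.

Keep each of these indices independently with probability $1/4$. Given that $i$ is kept, the sum of $|\Delta_{f_i}(z_j)|$ over its kept predecessors has mean at most $t/2$. It is thus at most $t$ with probability at least $1/2$. Discard the kept indices for which this fails. In expectation at least one eighth of the indices remain, and they satisfy (6). Hence $D\ge k/(16(2+\log_2N))$. ∎

**The two linear classes.** Let $k=16n+1$ and $1\le i,j\le k$.

For the first class, take $x_j=(j,0,0,0)$ and $y_j=(j,1,j,j^2)$, with parameters

$$\theta_0=(4k^2,1,0,0),\qquad \theta_i=(4k^2,\,2i^2-1,\,-4i,\,2).$$

Since $\theta_i^\top(y_j-x_j)=2(j-i)^2-1$, witness $i$ reverses only pair $i$. This is an isolated level-3 star, so the lower bound of row B applies at budget $n$.

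For the second class, take the pivot $0$ and points $x_j=(1,j,j^2)$. Let witness $i$ assign the linear reward $4(j-i)^2+(j-i)-1$, and let $i=0$ define the center. This reward is negative exactly when $j=i$. We obtain a pivoted level-1 star, so the lower bound of row A′ applies at budget $n$.

In both classes, each reward takes distinct integer values of size polynomial in $n$, so Proposition 4 applies. ∎
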